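# The Price of Censoring and Rare Updates: Minimax Regret for Robust Pricing in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that sets reserve prices in repeated contextual second-price auctions while the market noise distribution changes arbitrarily within a log-concave ambiguity set. The firm competes with a robust benchmark that knows the buyers' preferences and posts max-min reserves. The SCORP policy of Golrezaei, Javanmard and Mirrokni has regret $\widetilde O(T^{2/3})$ in this setting. It deters manipulation with two safeguards: it learns from auction outcomes instead of bids, and it rarely updates. We determine what each safeguard costs. With $M\ge\log_2(2T)$ scheduled updates, the minimax regret is $\widetilde\Theta(T^{1/4}+(T/M)^{1/2})$ when bids are used and $\widetilde\Theta(T^{1/2}+(T^2/M)^{1/3})$ when only outcomes are used. Hence SCORP has the best exponent among policies that keep both safeguards, and removing either one gives a polynomial improvement. With unrestricted updates, the rates are $d^{3/4}T^{1/4}$ and $\sqrt{dT}$, and they are also tight in the context dimension $d$. Our policies attain these rates against strategic buyers with an unknown discount factor.

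## 1. Introduction

An ad exchange meets the same advertisers many times. Part of an advertiser's valuation is explained by observable features and can be learned. The remainder is market noise, whose distribution may change too quickly to be learned at all. A reasonable aim for the exchange is then to earn as much as a firm that knows the systematic part and prices against the worst noise distribution.

Golrezaei, Javanmard and Mirrokni (2020), henceforth GJM, introduced this *robust benchmark*. Their SCORP policy has regret $\widetilde O(T^{2/3})$ against it, which to our knowledge is the best available guarantee. No lower bound for this benchmark appears to be known. GJM attribute the exponent to the changing noise. However, SCORP also restricts itself in two ways in order to resist strategic bidding. It *censors* its data by using only auction outcomes, and it *updates rarely*, about $\log T$ times. This leads to our question: how much of the regret is caused by the changing noise, and how much by these two safeguards?

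The robust benchmark makes the question unusual. Its reserve is generally not optimal for the noise that actually occurs, so a pricing error of size $\delta$ can cost order $\delta$ rather than $\delta^2$. For the same reason, the firm can sometimes earn more than the benchmark. She therefore need not estimate the robust reserve accurately. It is enough to confine it to a short window and then follow the market within that window.

The table gives the minimax rates in $T$, up to logarithmic factors.

| Number of scheduled updates | Bids are used | Only outcomes are used |
|---|---|---|
| Any $M\ge\log_2(2T)$ | $T^{1/4}+(T/M)^{1/2}$ | $T^{1/2}+(T^2/M)^{1/3}$ |
| $M$ of order $\log T$ | $T^{1/2}$ | $T^{2/3}$ (attained by SCORP) |
| $M\ge\sqrt T$ | $T^{1/4}$ | $T^{1/2}$ |

These rates follow from two policies and matching lower bounds. Below, $N$ is the number of buyers and $\gamma$ is their discount factor.

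- **WORP Policy:** Windowed Online Robust Pricing (WORP) uses bids and has regret $\widetilde O(Nd^{3/4}T^{1/4}+d/(1-\gamma)^2)$. Its windows have width about $T^{-1/2}$. Two reserves in such a window rarely lead to different allocations, so the firm can compare them with very little variance.

- **WORP-II Policy:** This variant uses only outcomes and has regret $\widetilde O(N\sqrt{dT}+d/(1-\gamma)^2)$. Its windows have width about $T^{-1/4}$. Log-concavity makes the revenue nearly concave on such a window, whichever noise distribution is in force.

- **Lower Bounds:** All four terms in the first row of the table are necessary, even with one truthful buyer. Three of them are already necessary for the family of uniform distributions that GJM use as their example. In particular, SCORP has regret $\widetilde\Omega(T^{2/3})$ on that family.

Section 2 reviews related work and Section 3 presents the model. Sections 4 and 5 describe the policies, Section 6 states the lower bounds, and Section 7 concludes. All proofs are in the appendices.

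## 2. Related Work

*Contextual Pricing with Strategic Buyers:* Amin et al. (2013, 2014) studied pricing against a buyer who discounts the future. From their work and from GJM we take the use of uniformly random offers, which both give unbiased estimates and penalize untruthful bids. Golrezaei, Jaillet and Liang (2019) showed that bids can safely be used in place of outcomes. They obtain regret $\widetilde O(d\sqrt T)$ against the optimal common reserve when the noise distribution is fixed and the buyers share one preference vector. Deng et al. (2019, 2020) use more general mechanisms and compare with dynamic-mechanism benchmarks. The principle that delaying the use of data makes impatient agents nearly myopic is developed in general by Haghtalab et al. (2022), and we rely on it here.

*Pricing with Unknown or Changing Demand:* For a fixed unknown noise distribution and binary feedback, Tullii et al. (2024) obtain $\widetilde O(T^{2/3})$ regret under a Lipschitz condition. The closest work to ours in technique is Fan et al. (2026), who combine a pilot estimate with bandit convex optimization in a trust region. They assume fixed smooth noise and strongly unimodal revenue, and they compete with the optimal price. Our revenue curves change in every period and may have kinks. Jiang and Zhao (2026) and Feng and Rezaeimoghadam (2026) allow demand to change, but their bounds depend on how much it changes. None of these works considers the robust benchmark. As GJM observe, the lower bound of Kleinberg and Leighton (2003) does not apply to it either.

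*Online Learning:* We use exponential weights (Freund and Schapire 1997) with a second-order analysis in the spirit of Cesa-Bianchi et al. (2007). We handle delay by interleaving two learners, as in Weinberger and Ordentlich (2002). The kernel in WORP-II is the one-dimensional kernel of Bubeck et al. (2017); see also Lattimore (2024). For general adversarial losses, $M$ batches lead to regret of order $T/\sqrt M$; see Qiao and Wu (2026). Our batch terms equal this quantity times the width of the window.

## 3. Model

We write $[N]=\{1,\dots,N\}$ and use $\mathbb I(\cdot)$ for indicators. In period $t$ a public context $x_t\in\mathbb R^d$, with $\|x_t\|\le1$, is drawn independently from an unknown distribution $\mathcal D$. Buyer $i\in[N]$ has valuation
$$v_{it}=\langle x_t,\beta_i\rangle+z_{it},$$
where the preference vector $\beta_i$ is unknown and $\|\beta_i\|\le B_p$ for a known $B_p$. The noise terms are independent of each other and of the contexts, and $z_{it}$ has distribution $F_{it}$. The array $(F_{it})$ is unknown and is fixed in advance. Its entries are arbitrary members of a known ambiguity set $\mathcal F$.

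**Assumption 1 (Ambiguity Set).** Every $F\in\mathcal F$ has mean zero and a density bounded by $L$, and $1-F$ is log-concave. All values $\langle x_t,\beta_i\rangle$ lie in a known closed interval $\mathcal W$ such that $w+\operatorname{supp}F\subseteq[0,1]$ for all $w\in\mathcal W$ and $F\in\mathcal F$.

The analysis of SCORP uses these conditions too, and we have only rescaled valuations to $[0,1]$. Note that $L\ge1$. We impose no condition on the second moment matrix of $\mathcal D$.

### 3.1. Auctions, Feedback and Updates

As in GJM, the firm has two options in each period.

- She may run a lazy second-price auction with personalized reserves $r_{it}$. The highest bidder $i$ wins if his bid satisfies $b_{it}\ge r_{it}$, and he then pays $\max\{r_{it},b^+_{-it}\}$. Here $b^+_{-it}$ is the highest competing bid, taken to be zero if $N=1$.
- She may offer the item to a single buyer at some price. He buys at that price if his bid is at least as large.

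Under *bid feedback* the firm sees all bids. Under *outcome feedback* she sees only who received the item and what he paid. With one buyer, this is a single bit.

A policy has *$M$ batches* if there are deterministic times $0=t_0\le\dots\le t_M=T$ such that its decisions in $(t_{j-1},t_j]$ depend only on the contexts, its own randomness, and the feedback up to $t_{j-1}$. SCORP has $O(\log T)$ batches.

### 3.2. Robust Benchmark and Firm's Regret

For $w\in\mathcal W$, the robust reserve is
$$\rho(w)=\arg\max_{y\ge0}\ \inf_{F\in\mathcal F}\ y\,\big(1-F(y-w)\big).$$
We extend $\rho$ to $\mathbb R$ by first projecting onto $\mathcal W$.

**Proposition 1 (Robust Reserve).** *The function $\rho$ is well defined and 1-Lipschitz, with values in $[0,1]$. Moreover, $1-F(y-w)\ge 1/(8L)$ whenever $F\in\mathcal F$, $w\in\mathcal W$ and $y\le\rho(w)+1/(8L^2)$.*

The Lipschitz property is due to GJM. We include a proof in Appendix E.

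The benchmark faces truthful buyers and runs the auction with reserves $r^\star_{it}=\rho(\langle x_t,\beta_i\rangle)$. Let $\mathrm{rev}^\star_t$ and $\mathrm{rev}_t$ be the expected revenues of the benchmark and the policy in period $t$, both under the actual distributions $F_{it}$. The regret is
$$\mathrm{Reg}(T)=\sup_{\mathcal D,\,(\beta_i),\,(F_{it})}\ \sum_{t=1}^T(\mathrm{rev}^\star_t-\mathrm{rev}_t).$$

### 3.3. Utility-maximizing Buyers

Buyers know the policy. They submit bids in $[0,1]$ before the firm's random draws for the current period are disclosed. They discount utility by a factor $\gamma\in[0,1)$ that the firm does not know.

**Assumption 2 (No Retaliation).** At every history, each buyer follows a continuation strategy that maximizes his expected discounted utility. He believes that changing his bids cannot change his rivals' bids before it has changed a reserve or an offer of the firm.

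The second sentence is vacuous when $N=1$. For $N>1$ it excludes collusion enforced by threats among the buyers. GJM use such a condition implicitly when they argue that a bid which the firm ignores will be truthful.

The symbols $\widetilde O$ and $\lesssim$ hide constants depending on $L$ and $B_p$, as well as powers of $\log(2NT/(1-\gamma))$.

## 4. WORP: A Windowed Online Robust Pricing Policy

WORP has a parameter $m\in\{1,2,\dots\}\cup\{\infty\}$ that limits how often it updates. Episode $k$ consists of periods $\ell_k,\dots,2\ell_k-1$, where $\ell_k=2^{k-1}$. It is divided into blocks of length
$$D_k=\Big\lceil\max\big\{\sqrt{\ell_k/d},\ \ell_k/m\big\}\Big\rceil,$$
with a possibly shorter last block. Within an episode we write $\ell=\ell_k$ and $D=D_k$, and $\lfloor r\rfloor_\ell$ denotes $r$ rounded down to a multiple of $1/\ell$. In each period the firm draws an independent $U_t\sim\mathrm{uniform}(0,1)$.

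**WORP Policy (episode $k$).**

1. *Windows.* The first $\lfloor\ell/2\rfloor$ periods of each episode are *pilot periods* for every buyer. Let $I_i$ be the set of buyer $i$'s pilot periods in episode $k-1$, which is empty if $k=1$. Compute
$$A_i=\mathrm{Id}+\sum_{s\in I_i}x_sx_s^{\mathsf T},\qquad \widehat\beta_i=A_i^{-1}\sum_{s\in I_i}x_s\,\mathbb I(b_{is}\ge U_s).$$
With $\alpha=B_p+\sqrt{\log(2\ell)}$ and $\widehat r_{it}=\rho(\langle x_t,\widehat\beta_i\rangle)$, the window is
$$J_{it}=\Big\{r\in[0,1]:\ |r-\widehat r_{it}|\le\alpha\sqrt{x_t^{\mathsf T}A_i^{-1}x_t}\Big\}.$$

2. *Experts.* Fix a $(1/\ell)$-net $\Theta$ of the ball of radius $B_p$, with $|\Theta|\le(1+2B_p\ell)^d$. Expert $\theta$ proposes $y_{it}(\theta)$, the projection of $\rho(\langle x_t,\theta\rangle)$ onto $J_{it}$.

3. *Weights.* For $t$ in block $j$, let $P_{it}(\theta)\propto\exp\big(\eta\sum_s\widehat g_{is}(\theta)\big)$. The sum runs over the periods in blocks $j-2,j-4,\dots$ of the current episode, and $\eta=1/\sqrt{2D}$.

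4. *Reserves.* Draw $\theta\sim P_{it}$ and set $r_{it}=\lfloor y_{it}(\theta)\rfloor_\ell$.

5. *Sale.* With probability $1/\ell$, offer the item to a uniformly chosen buyer at price $U_t$. Otherwise run the auction.

6. *Scores.* With $Y_{it}(r)=\mathbb I\big(U_t<\max\{r,b^+_{-it}\}\le b_{it}\big)$, set
$$\widehat g_{it}(\theta)=Y_{it}\big(\lfloor y_{it}(\theta)\rfloor_\ell\big)-Y_{it}\big(\lfloor\widehat r_{it}\rfloor_\ell\big).$$

The policy has at most $m\log_2(2T)$ batches and needs neither $T$ nor $\gamma$. It may update often, but Step 3 always skips the most recent block. This delay is what protects it from manipulation.

### 4.1. Regret Bound of the WORP Policy

**Theorem 1 (Regret Bound: Bid Feedback).** *Under Assumptions 1 and 2, the regret of WORP is*
$$\widetilde O\Big(Nd^{3/4}T^{1/4}+Nd\sqrt{T/m}+\frac{d}{(1-\gamma)^2}\Big).$$

The proof is in Appendix A. To see where the exponent comes from, note that the windows have width $\delta\approx\sqrt{d/T}$. Each score has second moment $O(\delta)$, so exponential weights loses about $\sqrt{dT\delta}=d^{3/4}T^{1/4}$. The *expected* scores of the experts differ by only $O(\delta)$, so blocks of length $D$ add about $\delta\sqrt{dTD}$. Consequently, a delay of order $1/\delta$ costs nothing further. Once this delay exceeds the buyers' effective horizon, their bids are almost exactly truthful.

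## 5. Learning from Auction Outcomes

Under outcome feedback, the firm must actually offer the price $U_t$ to learn whether $b_{it}\ge U_t$. She also cannot evaluate reserves that she did not post. WORP-II keeps the structure of WORP and makes three changes. Let
$$n=n_k=\big\lceil(d^2\ell_kD_k)^{1/3}\big\rceil,\qquad \Lambda=3+2\log\ell,\qquad \eta=\frac{d}{2\Lambda n},\qquad \xi=\min\Big\{\frac n\ell,\frac12\Big\}.$$

**WORP-II Policy (changes to episode $k$).**

- *Pilot periods.* If $Nn\le\ell/2$, the first $Nn$ periods are assigned to the buyers in rotation. In a pilot period of buyer $i$, the item is offered to him at price $U_t$. If $Nn>\ell/2$, the episode has no pilot periods.

- *Reserves.* In any other period, do the following for each buyer $i$. Let $\mu=\sum_\theta P_{it}(\theta)y_{it}(\theta)$. Let $p_\theta$ be uniform on the segment between $\mu$ and $y_{it}(\theta)$, and let $K_\theta$ be the distribution of $\lfloor p_\theta\rfloor_\ell$. Put $\overline K=\sum_\theta P_{it}(\theta)K_\theta$ and $K^+(r)=\max_\theta K_\theta(r)$. Draw $r_{it}$ from
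$$Q=(1-\xi)\,\overline K+\xi\,\frac{K^+}{\sum_rK^+(r)}.$$
Then carry out Step 5.

- *Scores.* If an auction is run, set
$$\widehat g_{it}(\theta)=\mathbb I(\text{buyer $i$ pays more than }U_t)\,\frac{K_\theta(r_{it})}{Q(r_{it})}.$$
Otherwise all scores are zero.

**Theorem 2 (Regret Bound: Outcome Feedback).** *Under Assumptions 1 and 2, the regret of WORP-II is*
$$\widetilde O\Big(N\sqrt{dT}+N\big(d^2T^2/m\big)^{1/3}+\frac{d}{(1-\gamma)^2}\Big).$$

The proof is in Appendix B. After $n$ pilot periods the window has width $\delta\approx\sqrt{d/n}$. Posting its center, as SCORP does, may lose $\delta$ per period, and balancing $n$ against $T\delta$ gives $T^{2/3}$. We show that the revenue on the window is within $O(\delta^2)$ of a concave function. The kernel lets the firm compete with every expert up to this error, so the balance is now between $n$ and $T\delta^2$.

## 6. Regret Lower Bounds

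The lower bounds use one truthful buyer, which is consistent with Assumption 2 for $\gamma=0$. Let $\mathcal U$ be the set of uniform distributions on $[-a,a]$ with $a\in[1/80,1/4]$. Take $\mathcal W=[1/4,3/4]$, $L=40$ and $B_p=1$. In this section $c>0$ is a universal constant.

**Theorem 3 (Lower Bound: Unrestricted Updates).** *Let $\mathcal F=\mathcal U$ and $T\ge d^2$. Every policy has $\mathrm{Reg}(T)\ge c\,d^{3/4}T^{1/4}$ under bid feedback and $\mathrm{Reg}(T)\ge c\sqrt{dT}$ under outcome feedback.*

**Theorem 4 (Lower Bound: $M$ Batches).** *Consider any policy with $M\le T$ batches.*

*(i) If $\mathcal F=\mathcal U$, then $\mathrm{Reg}(T)\ge c\,(T^2/M)^{1/3}$ under outcome feedback.*

*(ii) There is a fixed set $\mathcal U^+\supset\mathcal U$ of distributions with log-concave densities, satisfying Assumption 1, for which $\mathrm{Reg}(T)\ge c\sqrt{T/M}$ under bid feedback. Part (i) and Theorem 3 also hold for $\mathcal U^+$.*

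Taking $m=\lfloor M/\log_2(2T)\rfloor$ in Theorems 1 and 2 now gives the table in Section 1.

The proofs are in Appendices C and D. The main difficulty is that regret can be negative, since a firm that anticipates the noise may gain far more than the $O(\delta)$ at stake. We prevent this by choosing $F_t$ at random, so that the average revenue curve has kinks at or next to the robust reserve.

## 7. Conclusion

Against the robust benchmark, arbitrarily changing noise by itself costs only $T^{1/4}$. Censoring the bids raises this to $T^{1/2}$, as does updating only logarithmically often. Doing both raises it to $T^{2/3}$. Impatient buyers can instead be controlled by a delay that leaves the exponent unchanged.

Our policies keep a number of weights that is exponential in $d$, and we do not know whether the same rates are attainable in polynomial time. We do not claim optimal dependence on $N$ or $\gamma$, or on $d$ in the batch terms. Theorem 4 concerns update times that are fixed in advance, and the case of data-dependent update times remains open.

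---

# Proofs of Statements

## Appendix A. Proof of Theorem 1

We first state three propositions that serve both policies. They are proved in Appendix E. Set
$$\zeta=(NT)^{-3},\qquad \Gamma=\Big\lceil\frac1{1-\gamma}\log\frac{2NT}{(1-\gamma)\zeta^2}\Big\rceil .$$
Call episode $k$ *late* if $\ell_k\ge4d\Gamma^2$. The other episodes contain at most $8d\Gamma^2$ periods, which accounts for the last term in Theorems 1 and 2.

**Proposition 2 (Reduction to Truthful Buyers).** *For either policy, the expected revenue in late episodes up to period $T$ is at least its value under truthful bidding minus $1+16L$.*

We therefore assume truthful bidding in the rest of Appendices A and B. All sums over an episode stop at $T$.

**Proposition 3 (Windows).** *Suppose that every buyer had $n'$ pilot periods in the previous episode. Then $\mathbb P(r^\star_{it}\notin J_{it})\le1/\ell$. Moreover, there is a function $s$, the same for all buyers, such that*
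$$\mathbb E\big[|J_{it}|^2\,\big|\,x_t\big]\le s(x_t),\qquad \mathbb E\,s(x_t)\le\frac{8\alpha^2d}{n'+1}.$$

For the next statement, fix a buyer, drop his index, and condition on the past of the episode. Let $g_t(\theta)$ and $V_t(\theta)$ be the first and second moments of $\widehat g_t(\theta)$, given everything before the block containing $t$. These moments average over $x_t$. Under the same conditioning, the score vectors within a block are independent.

**Proposition 4 (Exponential Weights in Blocks).** *Suppose that for all $t$ and $\theta$,*
$$|\widehat g_t(\theta)|\le R,\quad V_t(\theta)\le R,\quad \langle P_t,V_t\rangle\le\overline V,\quad \max g_t-\min g_t\le\omega .$$
*If $\eta R\le1$ and $2\eta^2DR\le1$, then for every $\theta^\star\in\Theta$,*
$$\mathbb E\sum_t\big(g_t(\theta^\star)-\langle P_t,g_t\rangle\big)\le\frac{2\log|\Theta|}{\eta}+\eta\ell\Big(2\overline V+\frac{D\omega^2}4\Big).$$

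Let $W_{it}(r)$ be the expected payment of buyer $i$ in an auction with reserve $r$, given $x_t$. Since the auction is lazy, it does not depend on the other reserves. Let $S$ and $f$ be the survival function and density of $v_{it}$ given $x_t$. Let $H$ be the distribution function of the highest competing valuation. Conditioning on that valuation gives
$$W_{it}(r')-W_{it}(r)=\int_r^{r'}H(p)\,\big(S(p)-pf(p)\big)\,dp. \tag{1}$$
In particular, $W_{it}$ is $L$-Lipschitz on $[0,1]$.

Let $\theta_i^\star\in\Theta$ be a point nearest to $\beta_i$. By Proposition 1,
$$|y_{it}(\theta_i^\star)-r^\star_{it}|\le1/\ell\qquad\text{whenever } r^\star_{it}\in J_{it}. \tag{2}$$
Finally, let $\Delta_i=\mathbb E_{x_t}|J_{it}|+1/\ell$. This quantity is determined before the episode starts.

**Regret of a late episode.** For WORP we have $n'=\ell/4$, so Proposition 3 gives $\mathbb E\Delta_i^2\lesssim d/\ell$. The random offers cost at most $1$ in expectation. By (2),
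$$\mathbb E\big[W_{it}(r^\star_{it})-W_{it}(\lfloor y_{it}(\theta_i^\star)\rfloor_\ell)\big]\le(2L+1)/\ell .$$
Since $\mathbb E[Y_{it}(r)\mid x_t]=W_{it}(r)$, the regret of the episode is at most
$$1+N(2L+1)+\sum_i\mathbb E\sum_t\big(g_{it}(\theta_i^\star)-\langle P_{it},g_{it}\rangle\big).$$

The indicators $Y_{it}(r)$ and $Y_{it}(r')$ can differ only if $U_t$ or $v_{it}$ lies between $r$ and $r'$. This has probability at most $(1+L)|r-r'|$. All the rounded prices lie in an interval of length $|J_{it}|+1/\ell$. Hence Proposition 4 applies with $R=1$, $\overline V=(1+L)\Delta_i$ and $\omega=L\Delta_i$. Each buyer contributes
$$\lesssim d\sqrt D+\frac{\ell}{\sqrt D}\Big(\sqrt{\frac d\ell}+\frac{Dd}{\ell}\Big)\le3d\sqrt D,$$
where we used $\ell\le dD^2$.

In a late episode, $D\le2\max\{\sqrt{\ell/d},\ell/m\}$. The regret of the episode is therefore $\lesssim Nd^{3/4}\ell^{1/4}+Nd\sqrt{\ell/m}$. Summing over episodes completes the proof. $\square$

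## Appendix B. Proof of Theorem 2

We use two lemmas, both proved in Appendix F.

**Lemma 1 (Near-concavity of Revenue).** *There are numbers $C_{it}\ge0$, determined by the instance and $x_t$, with $\sum_iC_{it}=O(NL^4)$ and the following property. On every interval $J\subseteq[0,1]$ containing $r^\star_{it}$, the function $W_{it}$ is uniformly within $C_{it}|J|^2$ of a concave function.*

**Lemma 2 (Moments of the Scores).** *In WORP-II, $|\widehat g_{it}(\theta)|\le\Lambda/\xi$, $V_{it}(\theta)\le\Lambda/\xi$ and $\langle P_{it},V_{it}\rangle\le2\Lambda$.*

We show that a late episode has regret $\lesssim Nn$. This proves the theorem, because $n=O\big(\sqrt{d\ell}+(d^2\ell^2/m)^{1/3}\big)$.

The claim is trivial if $\ell<4Nn$, so assume $\ell\ge4Nn$. Then $\xi=n/\ell$, and the previous episode had $n_{k-1}$ pilot periods per buyer. Since $D_k\le2D_{k-1}$, we have $n_{k-1}\ge n/2$. The definitions and Proposition 3 give
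$$n^3\ge d^2\ell D,\qquad n^2\ge d\ell,\qquad \mathbb E\Delta_i^2\lesssim d/n. \tag{3}$$

**From revenue to scores.** Fix a buyer and a period that is not a pilot period, and drop the indices. Suppose that $r^\star\in J$, and let $\widetilde W$ be the concave function given by Lemma 1. The following two inequalities are those of Bubeck et al. (2017):
$$\mathbb E\,\widetilde W(p_{\theta^\star})\ge\tfrac12\widetilde W(\mu)+\tfrac12\widetilde W(y(\theta^\star)),\qquad \sum_\theta P(\theta)\,\mathbb E\,\widetilde W(p_\theta)\le\widetilde W(\mu).$$
The first holds because a concave function lies above its chords. The second is Jensen's inequality, since the mixture of the $p_\theta$ has mean $\mu$. Together they give
$$\widetilde W(y(\theta^\star))+\sum_\theta P(\theta)\,\mathbb E\,\widetilde W(p_\theta)\le2\,\mathbb E\,\widetilde W(p_{\theta^\star}).$$
We replace $\widetilde W$ by $W$, round the prices, and use (2) to obtain
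$$W(r^\star)-\langle\overline K,W\rangle\le2\langle K_{\theta^\star}-\overline K,W\rangle+4C_{it}|J|^2+4L/\ell. \tag{4}$$
If $r^\star\notin J$, which has probability at most $1/\ell$, then (4) holds after adding $3$ to its right side.

The scores satisfy $g(\theta)=(1-1/\ell)\,\mathbb E_{x_t}\langle K_\theta,W\rangle$. Also, $\langle Q,W\rangle\ge\langle\overline K,W\rangle-\xi$. The pilot periods cost at most $Nn$ and the random offers at most $1$. Hence the regret of the episode is at most
$$Nn+1+N\xi\ell+N(4L+3)+4\sum_t\mathbb E\sum_iC_{it}|J_{it}|^2+\frac{2}{1-1/\ell}\sum_i\mathbb E\sum_t\big(g_{it}(\theta_i^\star)-\langle P_{it},g_{it}\rangle\big).$$

**Bounding the two sums.** Conditioning on $x_t$ and using Proposition 3, we get
$$\mathbb E\sum_iC_{it}|J_{it}|^2\le\mathbb E\Big[s(x_t)\sum_iC_{it}\Big]\lesssim\frac{Nd}n .$$
By (3), the first sum is $\lesssim Nd\ell/n\le Nn$.

For the second sum, apply Proposition 4 with $R=\Lambda\ell/n$, $\overline V=2\Lambda$ and $\omega=L\Delta_i$. Its conditions follow from Lemma 2 and (3), since
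$$\eta R=\frac{d\ell}{2n^2}\le1,\qquad 2\eta^2DR=\frac{d^2D\ell}{2\Lambda n^3}\le1 .$$
Each buyer contributes $\lesssim n+d\ell/n+d^2D\ell/n^2\le3n$. $\square$

## Appendix C. Proof of Theorem 3

In Appendices C and D we multiply all monetary quantities by four. Thus $a\in[0.05,1]$, $\mathcal W=[1,3]$ and $B_p=4$. With one buyer, the firm simply chooses a price $p_t\ge0$. We condition on her random seed. All constants are universal.

**The benchmark.** The uniform distribution on $[-1,1]$ bounds the worst-case revenue at price $y$ by $y(1+w-y)_+/2$. This bound is maximized at $y=(1+w)/2$. There $y-w\in[-1,0]$, so narrower uniform distributions sell at least as often and the bound is attained. Hence
$$\rho(w)=(1+w)/2,\qquad w\in[1,3].$$
We use the means $w_\sigma=2+2\sigma\delta$, where $\sigma=\pm1$ and $\delta$ is small. Their robust reserves are $r^\star_\sigma=1.5+\sigma\delta$.

**A family of mixtures.** Let $\phi(u)=\sin^2\big(\frac\pi4(1+10u)\big)$ for $|u|\le0.1$, with $\phi=0$ to the left and $\phi=1$ to the right. Then $\phi$ is nondecreasing, $\sqrt\phi$ is Lipschitz, and $\phi(u)+\phi(-u)=1$. Consider the valuation density that is symmetric about $w$ and equals
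$$f(p)=h\,\phi(p-1.3)+\kappa\,\mathbb I(p>1.5-\nu)+\kappa\,\mathbb I(p>1.5+\nu)+h'\phi(p-1.8),\qquad p\le w. \tag{5}$$
The coefficient $h'$ is determined by the normalization
$$h(w-1.3)+2\kappa(w-1.5)+h'(w-1.8)=\tfrac12 .$$
It lies in $[0.1,0.5]$ for all parameters used below.

The density $f(w+z)$ is even and nonincreasing in $|z|$. It is constant for $|z|\le0.05$ and zero for $|z|\ge1$. Slicing it horizontally shows that it is a mixture of members of $\mathcal U$. We can therefore generate valuations from $f$ by drawing the distributions $F_t\in\mathcal U$ independently before the game starts. A lower bound on the average regret is then a lower bound on $\mathrm{Reg}(T)$.

The distribution function $G$ of $f$ satisfies
$$G(p)=h(p-1.3)+\kappa(p-1.5+\nu)_++\kappa(p-1.5-\nu)_+,\qquad p\in[1.4,1.7]. \tag{6}$$
Both $\sqrt G$ and $\sqrt{1-G}$ are Lipschitz. Indeed, $f$ is Lipschitz on $(-\infty,1.4]$, which gives $f^2=O(G)$ there. To the right of $1.4$ we have $G\ge0.1h$. The claim for $1-G$ follows by symmetry.

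**Testing inequalities.** Write $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$. We use the standard bounds (Tsybakov 2009, Section 2.4)
$$\mathrm{TV}\le\sqrt{2(1-\mathrm{Aff})},\qquad 1-\mathrm{TV}\ge\tfrac12\mathrm{Aff}^2,\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}},\qquad \mathrm{KL}\le\chi^2. \tag{7}$$
If each of $T$ observations has conditional affinity at least $1-u$ given any history, then the whole sequence has affinity at least $(1-u)^T$. This follows by integrating out the observations in reverse order.

**The instances.** Let $\delta=c_0\sqrt{d/T}$ for a small constant $c_0$. If $d=1$, take $x_t=1$ and $\beta=w_\sigma$. If $d\ge2$, draw $j$ uniformly from $\{2,\dots,d\}$ in each period and take
$$x_t=\frac{e_1+e_j}{\sqrt2},\qquad \beta=\sqrt2\,\Big(2e_1+2\delta\sum_{j'\ge2}\sigma_{j'}e_{j'}\Big).$$
The signs are independent and uniform. Context $j$ has mean valuation $w_{\sigma_j}$, and $\|\beta\|\le4$ because $T\ge d^2$.

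Let $f$ be the density (5) with $w=2$, $\nu=0$ and $h=(1-1.5\kappa)/1.7$, where
$$\kappa=\sqrt\delta\ \text{ under bid feedback},\qquad \kappa=0.1\ \text{ under outcome feedback}.$$
For small $c_0$ we have $20\delta\le\kappa\le0.1$. The noise has density $f(2+z)$ in every period. A context with sign $\sigma$ thus has revenue curve $R_\sigma(p)=p\,(1-G(p-2\sigma\delta))$.

**The revenue curve.** The curve has a kink at $k_\sigma=1.5+2\sigma\delta$. By (6), its left and right derivatives there are
$$1.5\kappa-2\sigma\delta h\qquad\text{and}\qquad-1.5\kappa-2\sigma\delta(h+2\kappa).$$
Since $h+2\kappa\le0.7$, these are within $0.1\kappa$ of $\pm1.5\kappa$.

The valuation density is at most $h$ to the left of $k_\sigma$, and at least $h+2\kappa$ on $(k_\sigma,k_\sigma+1)$. So $R_\sigma'\ge1.4\kappa$ on the first range and $R'_\sigma\le-1.4\kappa$ on the second. Beyond $k_\sigma+1$, the sale probability is at most $0.2h\le0.12$ and the revenue is at most $0.36$, whereas $R_\sigma(k_\sigma)\ge1.3$. Finally, $|R_\sigma'|\le1.7\kappa$ within distance $\delta$ of $k_\sigma$. Consequently,
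$$R_\sigma(r^\star_\sigma)-R_\sigma(p)\ge1.4\,\kappa\min\{|p-k_\sigma|,1\}-1.7\,\kappa\delta\qquad\text{for all }p\ge0. \tag{8}$$

**Indistinguishability.** Flipping one sign shifts the valuations in one context by $4\delta$. The function $\sqrt f$ is Lipschitz apart from two jumps of size $O(\kappa)$. An observed valuation in that context therefore has affinity $1-O(\delta^2+\kappa^2\delta)$, which is $1-O(\delta^2)$ when $\kappa=\sqrt\delta$. An observed outcome has affinity $1-O(\delta^2)$ at every price, because $\sqrt G$ and $\sqrt{1-G}$ are Lipschitz.

The context occurs with probability at most $2/d$. So the two histories have affinity at least $1-O(T\delta^2/d)$. For small $c_0$, (7) gives $\mathrm{TV}\le1/4$.

For every $p$ we have $\sum_\sigma\min\{|p-k_\sigma|,1\}\ge4\delta$. Fix a period, its context, and all the other signs. Averaging (8) over the remaining sign shows that the regret in this period is at least
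$$1.4\kappa\cdot2\delta\,(1-\mathrm{TV})-1.7\kappa\delta\ge0.4\,\kappa\delta .$$
Hence $\mathrm{Reg}(T)\ge0.4\,\kappa\delta T$. The two choices of $\kappa$ give the two bounds. $\square$

## Appendix D. Proof of Theorem 4

Use a single context. Let $\epsilon=1/(2\sqrt M)$, and suppose that $\delta\le c_1\epsilon$ for a small constant $c_1$. Draw $\sigma$ uniformly. Given $\sigma$, draw independent signs $\tau_1,\dots,\tau_M$ with mean $\sigma\epsilon$. In batch $j$, generate valuations from (5) with
$$w=w_\sigma,\qquad\kappa=0.1,\qquad\nu=\delta,\qquad h=\tfrac12-\tfrac1{50}\tau_j .$$
All of these draws can be made before the game starts.

**The revenue curve.** Given $\sigma$, the prices in batch $j$ are independent of $\tau_j$. The density is affine in $h$. Both the policy and the benchmark therefore face, in expectation, the revenue curve $\overline R_\sigma$ with $h=\bar h=\frac12-\frac1{50}\sigma\epsilon$. By (6), on $(1.5-\delta,1.5+\delta)$,
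$$\overline R_\sigma'=0.85-1.7\bar h+O(\delta)=0.034\,\sigma\epsilon+O(\delta).$$
At each end of this interval the derivative drops by $0.15+O(\delta)$. The density is at most $\bar h$ to the left of the interval, and at least $\bar h+0.2$ on $(1.5+\delta,2.3)$. For small $c_1$ it follows that
$$\overline R_\sigma'\ge0.1\ \text{ on }[0,1.5-\delta),\qquad \sigma\overline R'_\sigma\ge0.03\,\epsilon\ \text{ on }(1.5-\delta,1.5+\delta),\qquad \overline R'_\sigma\le-0.1\ \text{ on }(1.5+\delta,2.3).$$
For $p\ge2.3$, the sale probability is at most $0.3$ and the revenue is at most $0.9$, whereas $\overline R_\sigma(r^\star_\sigma)\ge1.3$. Thus $r^\star_\sigma$ maximizes $\overline R_\sigma$, and
$$\overline R_\sigma(r^\star_\sigma)-\overline R_\sigma(p)\ge\max\Big\{0.03\,\epsilon\delta\ \mathbb I\big(\sigma(p-1.5)\le0\big),\ \ 0.01\ \mathbb I(p>1.7)\Big\}. \tag{9}$$

Let $\mathbb P_\sigma$ be the joint law of $\tau_1,\dots,\tau_M$ and all the feedback. For each $t$,
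$$\mathbb P_+(p_t\le1.5)+\mathbb P_-(p_t\ge1.5)\ge1-\mathrm{TV}(\mathbb P_-,\mathbb P_+).$$
Hence
$$\mathrm{Reg}(T)\ge0.015\,\epsilon\delta T\,\big(1-\mathrm{TV}(\mathbb P_-,\mathbb P_+)\big). \tag{10}$$

**Part (i).** If $M>\sqrt T$, the claim follows from Theorem 3 with $d=1$, whose instances embed in any dimension. Otherwise take $\delta=c_0(T\epsilon)^{-1/3}$. Then $\delta/\epsilon=c_0(16M^2/T)^{1/3}\le c_1$ for small $c_0$.

Fix $\tau_j$, and let $S_\sigma(p)$ be the sale probability. On $(-\infty,1.7]$ the distribution function $G$ does not depend on $\sigma$, so $S_+=S_-$ there. For larger prices we claim that
$$\chi^2\big(\mathrm{Ber}(S_-),\mathrm{Ber}(S_+)\big)=\frac{(S_+-S_-)^2}{S_+(1-S_+)}=O(\delta^2).$$
There are two cases.

- If $1.7<p\le2.4$, then $S_+$ is bounded away from $0$ and $1$, and $|S_+-S_-|=O(\delta)$.
- If $p>2.4$, then $S_\sigma(p)=G(2w_\sigma-p)$ with $2w_\sigma-p\le1.7$. So $S_-\le S_+\le1/2$, and the divergence is at most $8(\sqrt{S_+}-\sqrt{S_-})^2=O(\delta^2)$. It is zero if $S_+=0$.

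The signs $\tau_j$ contribute at most $4M\epsilon^2/(1-\epsilon^2)\le4/3$ to the KL divergence. Let $X$ be the number of periods with $p_t>1.7$. The chain rule gives
$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\tfrac43+O(\delta^2)\,\mathbb E_-X .$$
If $\mathbb E_-X\ge\delta^{-2}$, then (9) gives regret at least $0.01\,\delta^{-2}$ under $\sigma=-1$. Otherwise the divergence is bounded, and (7) and (10) give regret $\Omega(\epsilon\delta T)$. Both quantities are of order $(T\epsilon)^{2/3}$, which is of order $(T^2/M)^{1/3}$.

**Part (ii).** Under bid feedback, the two jumps in the upper half of the density would reveal $w$. We smooth them out. Let $Z$ have distribution function $\phi$, so that $\mathbb EZ=0$ and $\mathbb EZ^2\le0.01$. For $a\in[0.45,0.55]$, put
$$b(a)=\sqrt{a^2-\mathbb EZ^2},\qquad \psi_a(z)=\mathbb I(z>-a)\,\phi(b(a)-z)=\mathbb P\big(-a<z\le b(a)-Z\big).$$
The function $\psi_a$ is log-concave. Its mass is $a+b(a)\in[0.88,2a]$, and its first moment is $\frac12\mathbb E[(b(a)-Z)^2-a^2]=0$. Let $\mathcal U^+$ consist of $\mathcal U$ and the normalized densities $\psi_a$.

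For $|w-2|\le0.05$, each added distribution puts mass less than $0.1$ below $(1-w)/2$, while the uniform distribution on $[-1,1]$ puts more than $0.2$ there. So $\rho(w)=(1+w)/2$ still holds in this range, and the earlier lower bounds carry over to $\mathcal U^+$.

The two step components of (5) are $0.1\,\mathbb I(|p-w|<a)$ with $a=w-1.5\pm\delta$. Replace each by $0.1\,\psi_a(p-w)$, and increase $h'$ to restore total mass one. The noise is now a mixture of members of $\mathcal U^+$. On $(-\infty,2.3]$ the only change is the increase in $h'$, so (9) and (10) remain valid.

Given $\tau_j$, the densities for $\sigma=\pm1$ coincide on $(-\infty,1.7]$. For $p>1.7$, the density is a sum of four terms whose square roots are Lipschitz in $w$, uniformly in $p$. The square root of their sum is then also Lipschitz in $w$. So each valuation has affinity $1-O(\delta^2)$, and
$$\mathrm{Aff}(\mathbb P_-,\mathbb P_+)\ge(1-\epsilon^2)^{M/2}\,\big(1-O(\delta^2)\big)^T .$$
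Take $\delta=c_0/\sqrt T$, which is at most $c_1\epsilon$ for small $c_0$ because $M\le T$. The affinity is then bounded below by a constant. By (7) and (10), $\mathrm{Reg}(T)=\Omega(\epsilon\delta T)=\Omega(\sqrt{T/M})$. $\square$

## Appendix E. Proof of Propositions

### E.1. Proof of Proposition 1

The function $\underline S=\inf_{F\in\mathcal F}(1-F)$ is $L$-Lipschitz and log-concave. It satisfies $\underline S(-w)=1$ and $\underline S(1-w)=0$. Thus $\log y+\log\underline S(y-w)$ is strictly concave where it is finite, and it has a unique maximizer in $(0,1)$.

Let $w<w'$, $y=\rho(w)$ and $y'=\rho(w')$. Then $-1/y$ and $-1/y'$ are supergradients of $\log\underline S$ at $y-w$ and $y'-w'$. Monotonicity of supergradients gives
$$(y'-y)\big((y'-y)-(w'-w)\big)\le0 .$$
Hence $0\le y'-y\le w'-w$.

The price $1/(2L)$ has worst-case revenue at least $1/(4L)$. Since $\rho(w)\le1$, we get $\underline S(\rho(w)-w)\ge1/(4L)$. The last claim follows because $\underline S$ is nonincreasing and $L$-Lipschitz. $\square$

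### E.2. Proof of Proposition 2

Consider a period $t\le T$ in a late episode, or in the episode just before one. From this episode on, both the block length and half the episode length are at least $\Gamma$. Scores are used only after a full block has passed. Pilot data come from the first half of an episode and are used only in the next episode. So bids submitted from period $t$ onward affect no reserve or offer before period $t+\Gamma$.

In a pilot period of WORP-II, the bids of all but the designated buyer have no effect, and we disregard them. Take any other bid $b_{it}$. Compare the buyer's strategy with bidding truthfully from period $t$ onward. By Assumption 2, he expects the same rival bids before $t+\Gamma$ under both strategies. Truthful bidding is therefore weakly better in each of those periods, for every realization.

In period $t$, he receives an offer at a uniform price with probability at least $1/(NT)$. In that event his bid loses $(b_{it}-v_{it})^2/2$ in expectation. From period $t+\Gamma$ onward, his strategy earns at most $\gamma^\Gamma/(1-\gamma)$ in period-$t$ units, while truthful bidding earns at least zero. Optimality thus implies, almost surely,
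$$(b_{it}-v_{it})^2\le\frac{2NT\gamma^\Gamma}{1-\gamma}\le\zeta^2 .$$

Now couple the strategic run with a truthful run that has the same contexts, valuations and random draws of the firm. Let $\mathcal E$ be the event that, for all $i$ and $t\le T$, the valuation $v_{it}$ is more than $2\zeta$ away from $U_t$, from the other valuations in that period, and from the current price grid. By a union bound,
$$\mathbb P(\mathcal E^c)\le NT\,(N+T+2)\,4L\zeta\le16L/T .$$

Both policies use bids only by comparing them with $U_t$, with grid points, and with one another. On $\mathcal E$, these comparisons agree in the two runs during all the periods considered above. Hence the windows of every late episode agree. The weights restart in each episode, so induction over blocks shows that the weights, reserves, allocations and scores agree as well. Payments then differ by at most $\zeta$ per period. The expected loss is at most $T\zeta+T\,\mathbb P(\mathcal E^c)\le1+16L$. $\square$

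### E.3. Proof of Proposition 3

Condition on the contexts, and write $x=x_t$ and $u=x^{\mathsf T}A_i^{-1}x\le1$. The errors $\varepsilon_s=\mathbb I(v_{is}\ge U_s)-\langle x_s,\beta_i\rangle$ are independent, have mean zero, and lie in intervals of length one. We have
$$\langle x,\widehat\beta_i-\beta_i\rangle=\sum_{s\in I_i}(x^{\mathsf T}A_i^{-1}x_s)\,\varepsilon_s-x^{\mathsf T}A_i^{-1}\beta_i .$$
The last term is at most $B_p\sqrt u$ in absolute value. The squared coefficients in the sum add up to at most $u$. By Hoeffding's inequality, the sum exceeds $\sqrt{u\log(2\ell)}$ in absolute value with probability at most $1/\ell$. The first claim follows because $\rho$ is 1-Lipschitz.

Define $s(x)=4\alpha^2\,\mathbb E[x^{\mathsf T}A_i^{-1}x]$. This bounds $\mathbb E[|J_{it}|^2\mid x_t=x]$. It does not depend on $i$, since the matrices $A_i$ have the same distribution. By the Sherman–Morrison formula,
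$$x^{\mathsf T}(A_i+xx^{\mathsf T})^{-1}x=\frac u{1+u}\ge\frac u2 .$$
The $n'+1$ contexts in $A_i+x_tx_t^{\mathsf T}$ are exchangeable, and their corresponding quadratic forms add up to at most $d$. Hence $\mathbb Eu\le2d/(n'+1)$. $\square$

### E.4. Proof of Proposition 4

Let $\widehat g_{(j)}$, $g_{(j)}$ and $V_{(j)}$ denote sums over block $j$. Let $P_{(j)}$ be the weights in that block and $D_{(j)}\le D$ its length. Telescoping the normalizing constants over the blocks of one parity gives
$$\eta\sum_j\widehat g_{(j)}(\theta^\star)-\log|\Theta|\le\sum_j\log\big\langle P_{(j)},e^{\eta\widehat g_{(j)}}\big\rangle. \tag{11}$$

Condition on the past of block $j$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{\eta\widehat g_t(\theta)}\le\exp(\eta g_t(\theta)+\eta^2V_t(\theta))$. Jensen's inequality, independence within the block, and the Cauchy–Schwarz inequality give
$$\mathbb E\log\big\langle P_{(j)},e^{\eta\widehat g_{(j)}}\big\rangle\le\tfrac12\log\big\langle P_{(j)},e^{2\eta g_{(j)}}\big\rangle+\tfrac12\log\big\langle P_{(j)},e^{2\eta^2V_{(j)}}\big\rangle .$$
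By Hoeffding's lemma, the first term is at most $\eta\langle P_{(j)},g_{(j)}\rangle+\eta^2D_{(j)}^2\omega^2/4$. In the second term, the exponent is at most $2\eta^2DR\le1$. Since $e^u\le1+2u$ on $[0,1]$, that term is at most $2\eta^2D_{(j)}\overline V$.

To finish, take expectations in (11), add the two parities, and use $\sum_jD_{(j)}\le\ell$. $\square$

## Appendix F. Proof of Technical Lemmas

### F.1. Proof of Lemma 1

Fix $t$ and $x_t$, and label the buyers so that $r^\star_{1t}\ge\dots\ge r^\star_{Nt}$. Let $\epsilon_0=1/(8L^2)$ and $J_0=\{r\in[0,1]:|r-r^\star_{it}|\le\epsilon_0\}$. We use the notation of (1).

By Proposition 1, $S\ge1/(8L)$ on $J_0$. By log-concavity, we may write $f=\lambda S$ there, with $\lambda$ nondecreasing and $\lambda\le8L^2$. For $r<r'$ in $J_0$,
$$f(r')\ge\lambda(r)S(r')\ge f(r)-8L^3(r'-r).$$
So $q(r)=S(r)-rf(r)$ satisfies $q(r')-q(r)\le8L^3(r'-r)$ and $|q|\le L$.

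Each buyer $k<i$ has $r^\star_{kt}\ge r^\star_{it}$. By Proposition 1 again, his distribution function is at most $1-1/(8L)$ on $J_0$. The function $H$ is the product of the rivals' distribution functions. Differentiating it gives $H'\le NL\,(1-1/(8L))^{(i-2)_+}$ almost everywhere on $J_0$. Therefore
$$H(r')q(r')-H(r)q(r)\le c_i\,(r'-r),\qquad c_i=8L^3+NL^2\big(1-\tfrac1{8L}\big)^{(i-2)_+}.$$
By (1), the function $W_{it}(r)-\frac12c_i(r-r^\star_{it})^2$ is concave on $J_0$.

If $|J|\le\epsilon_0$, then $J\subseteq J_0$ and this function is within $c_i|J|^2$ of $W_{it}$ on $J$. If $|J|>\epsilon_0$, the zero function is within $|J|^2/\epsilon_0^2$ of $W_{it}$. So we may take $C_{it}=c_i+\epsilon_0^{-2}$. Summing the geometric series gives $\sum_iC_{it}=O(NL^4)$. $\square$

### F.2. Proof of Lemma 2

Consider a grid cell that is $j\ge1$ cells away from the one containing $\mu$. A segment starting at $\mu$ travels at least $(j-1)/\ell$ before entering that cell. So at most a fraction $1/j$ of the segment lies in it. Hence
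$$\sum_rK^+(r)\le1+2\sum_{j=1}^{\ell}\frac1j\le\Lambda .$$
It follows that $K_\theta/Q\le\Lambda/\xi$, which bounds the scores. Given $x_t$, the second moment of a score is at most $\sum_rK_\theta(r)^2/Q(r)\le\Lambda/\xi$. Finally, $Q\ge\overline K/2$, so
$$\sum_\theta P_{it}(\theta)\sum_r\frac{K_\theta(r)^2}{Q(r)}\le\sum_rK^+(r)\,\frac{\overline K(r)}{Q(r)}\le2\Lambda .$$
Averaging over $x_t$ completes the proof. $\square$
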